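# Convergence of Minimum-Rate Fluid Approximations of PEPA Models with Acyclic Synchronisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fluid approximation of a PEPA model is a system of piecewise linear ordinary differential equations (ODEs). The convergence theorem of Ding and Hillston for two component types and one synchronisation requires one population to be much larger than the other. We remove the population condition and allow any number of types and synchronisations, provided that the graph joining types to their shared activities is a forest. Rates are finite, and each shared activity is enabled in one local derivative of each participating type. Every nonnegative solution then converges exponentially. The graph condition is sharp: every graph with a cycle carries a model with non-convergent solutions. We also show that the spectral hypothesis of Ding and Hillston's general convergence theorem fails for every such model, acyclic or not, with nontrivial irreducible Markov chains. This disproves their conjecture. The uniform estimate which that hypothesis was meant to supply does hold for acyclic models with irreducible types and positive populations outside finitely many hyperplanes.

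## 1. Introduction

The stochastic process algebra PEPA [1] describes a system as a collection of sequential components that cooperate on shared activities. When there are many copies of each component, the underlying continuous time Markov chain (CTMC) is too large to solve. The fluid approximation [2] replaces it by one ODE for each local state. To read steady-state measures from these ODEs, one needs to know that their solution has a limit.

Ding and Hillston [3] gave two main convergence theorems for models with synchronisation. Their Theorem 4 applies to general models, under a hypothesis on the spectral gaps and stationary distributions of the CTMCs. They conjectured that this hypothesis always holds. Their Theorem 8 applies to two component types with one synchronisation, when the populations satisfy $M>K_1N$ or $N>K_2M$ for sufficiently large $K_1,K_2$.

This paper determines exactly which synchronisation graphs force convergence. As in [3, Section 7.2], rates are finite and each shared activity is enabled in one local derivative of each participating type. Within this class we prove the following.

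- If the synchronisation graph is a forest, every nonnegative solution converges exponentially (Theorem 1). There is no further condition on rates, populations, initial states or the transition graphs of the components.
- The spectral hypothesis of [3] never holds for nontrivial irreducible CTMCs (Proposition 1). However, for acyclic models with irreducible types and generic positive populations, the CTMCs relax exponentially, uniformly in the population scale. The limits of large time and large population then commute (Theorem 2).
- Every synchronisation graph with a cycle carries a model with irreducible types in which, for suitable populations, almost no solution converges (Theorem 3). Two types and two shared activities suffice.

The proof of Theorem 1 deletes activities one at a time. In a forest, an activity with finite total flow has an exponentially decaying rate, so it can be treated as an error term. If all activities have infinite total flow, the vector field is invariant under translation by a positive vector. Subtracting a suitable multiple of that vector exhausts a bottleneck, and again an activity can be deleted.

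Section 2 fixes the notation and Section 3 proves the convergence theorem. Section 4 treats the Markov chains, and Section 5 treats graphs with cycles. Related work is discussed in Section 6, and Section 7 concludes.

## 2. PEPA models and their fluid approximation

### 2.1. Numerical representation

**Definition 1 (Model).** A model has a finite set $I$ of component types and a finite set $\mathcal A$ of activities. Type $i$ has a finite nonempty set $D_i$ of local derivatives, and $D$ is the disjoint union of these sets. Each activity $\alpha$ has a nonempty set $I(\alpha)\subseteq I$ of participants. For each $i\in I(\alpha)$ it has

- a pre local derivative $P_{\alpha,i}\in D_i$;
- a rate $r_{\alpha,i}\in(0,\infty)$;
- a probability vector $p_{\alpha,i}$ on $D_i\setminus\{P_{\alpha,i}\}$.

The activity is *shared* if $|I(\alpha)|\ge2$, and *individual* otherwise.

Individual activities with the same name in different derivatives count as different activities. A derivative may offer a choice between any number of shared and individual activities.

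Writing $e_P$ for a unit vector, the fluid approximation is

$$
\frac{dx}{dt}=F(x)=\sum_{\alpha\in\mathcal A}f_\alpha(x)\,l_\alpha,\qquad
f_\alpha(x)=\min_{i\in I(\alpha)}r_{\alpha,i}\,x_{P_{\alpha,i}},\qquad
l_\alpha=\sum_{i\in I(\alpha)}(p_{\alpha,i}-e_{P_{\alpha,i}}).
\tag{1}
$$

These are the ODEs of [3], with the labelled versions of each activity summed. The number $r_{\alpha,i}$ is the apparent rate, and $p_{\alpha,i}$ gives the branching probabilities.

Put $d=|D|$ and $x(R)=\sum_{Q\in R}x_Q$. Let $x^i$ be the restriction of $x$ to $D_i$, and let $\|\cdot\|$ be the Euclidean norm. The *population* of type $i$ is $x(D_i)$.

The field $F$ is defined on all of $\mathbb R^D$, where it is Lipschitz and positively homogeneous. Its flow $\Phi_t$ preserves populations and nonnegativity [3, Proposition 3 and Theorem 5]. We write

$$
\Omega_M=\{x\ge0: x(D_i)=M_i\text{ for all }i\},\qquad H=\{x: x(D_i)=0\text{ for all }i\}.
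$$

### 2.2. The synchronisation graph

There is an *arc* $P\xrightarrow{\alpha}Q$ if $P=P_{\alpha,i}$ and $p_{\alpha,i}(Q)>0$ for some $i$. A type is *irreducible* if its arcs make $D_i$ strongly connected. Giving each arc the rate $r_{\alpha,i}p_{\alpha,i}(Q)$ defines the *singleton chain* of type $i$. For an irreducible type, this chain has a positive stationary distribution $\pi_i$.

**Definition 2 (Synchronisation graph).** The synchronisation graph is the undirected bipartite graph on the types and the shared activities in which $i$ is joined to $\alpha$ when $i\in I(\alpha)$. The model is *acyclic* if this graph is a forest.

In proofs we attach the individual activities to the graph as leaves, which creates no cycle. Every model with a single shared activity is acyclic. So are pipelines and trees of types in which neighbours cooperate on one activity of their own.

## 3. Convergence of the solution: an analytic approach

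### 3.1. Perturbed solutions

**Definition 3.** Let $0<\gamma\le1$. A *$\gamma$-solution* is a $C^1$ function $w:[0,\infty)\to\mathbb R^D$ for which there is $K>0$ such that, with $\eta(t)=Ke^{-\gamma t}$,

$$
\|w'-F(w)\|\le\eta\qquad\text{and}\qquad w_Q\ge-\eta\quad(Q\in D).
$$

The populations of a $\gamma$-solution converge with error $O(e^{-\gamma t})$, so $w$ is bounded.

In this section, $c$ and $C$ denote positive constants that depend only on the model and on $\gamma$. They may change from line to line. Constants implied by $O(\cdot)$ may also depend on the solution.

Adding $2\eta$ to every coordinate of $w$ gives a $\gamma$-solution with

$$
w_Q\ge\eta\quad(Q\in D),\qquad \|w'-F(w)\|\le C\eta. \tag{2}
$$

We call a solution satisfying (2) *normalised*. Define the rate and the remaining flow of an activity by

$$
u_\alpha(t)=f_\alpha(w(t)),\qquad J_\alpha(t)=\int_t^\infty u_\alpha(s)\,ds\in[0,\infty].
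$$

For $R\subseteq D_i$ put

$$
\mathrm{in}_R=\sum_{\alpha:\,P_{\alpha,i}\notin R}p_{\alpha,i}(R)\,u_\alpha,\qquad
\mathrm{out}_R=\sum_{\alpha:\,P_{\alpha,i}\in R}\bigl(1-p_{\alpha,i}(R)\bigr)u_\alpha,
$$

where the sums run over activities in which $i$ participates.

**Lemma 1.** *Let $w$ be a normalised $\gamma$-solution, or a nonnegative solution of (1), in which case take $\eta=0$.*

*(a) For $t\le s\le t+d$,*
$$w_Q(s)\ge cw_Q(t),\quad u_\alpha(s)\ge cu_\alpha(t),\quad J_\alpha(s)\ge cJ_\alpha(t),\quad J_\alpha(t)\ge cu_\alpha(t).$$

*(b) If $P\xrightarrow{\alpha}Q$, then $w_Q(t+1)\ge cu_\alpha(t)$.*

*(c) For $R\subseteq D_i$ and all $s\ge t$,*
$$\Bigl|w(R)(s)-w(R)(t)-\int_t^s(\mathrm{in}_R-\mathrm{out}_R)\Bigr|\le C\eta(t).$$

*Proof.* Every activity leaving $Q$ has rate at most $Cw_Q$, and $\eta\le w_Q$. Therefore

$$
w_Q'\ge-Cw_Q+\mathrm{in}_{\{Q\}}.
$$

In particular $w_Q(s)\ge e^{-C(s-t)}w_Q(t)$ for $s\ge t$. Taking minima gives the same inequality for $u_\alpha$, and integration gives the rest of (a). The differential inequality also gives $w_Q(t+1)\ge c\int_t^{t+1}u_\alpha$, which proves (b). For (c), sum the equations over $R$ and use $\int_t^\infty\eta=\eta(t)/\gamma$. ∎

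### 3.2. Activities with finite total flow

The next lemma says that, in an acyclic model, a local derivative can be nearly empty at a late time only if the activities that need it have little flow left.

**Lemma 2.** *Let $w$ be a normalised $\gamma$-solution of an acyclic model. For each activity $\beta$ and each $i\in I(\beta)$, there are $\delta>0$ and $t_0$, depending on $w$, such that*

$$
w_{P_{\beta,i}}(t)\ge c\min\{\delta,J_\beta(t)\}\qquad(t\ge t_0).
$$

*Proof.* We use induction on the number of vertices that remain connected to $i$ when the edge $\{\beta,i\}$ is deleted.

Let $\alpha\ne\beta$ be an activity of type $i$. Since the graph is a forest, this number is smaller for each pair $(\alpha,j)$ with $j\in I(\alpha)\setminus\{i\}$. The induction hypothesis therefore gives $\delta>0$ and $t_0$ such that, for all these $\alpha$,

$$
u_\alpha(t)\ge c\min\{\delta,\ w_{P_{\alpha,i}}(t),\ J_\alpha(t)\}\qquad(t\ge t_0). \tag{3}
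$$

For an individual activity, (3) needs no hypothesis, so this also covers the start of the induction.

Consider a path $Q_0\xrightarrow{\alpha_1}\cdots\xrightarrow{\alpha_k}Q_k$ in $D_i$, with $0\le k\le d$, that does not use $\beta$. Apply (3) and Lemma 1(b) at times $t,t+1,\dots,t+k-1$, and use Lemma 1(a). This gives a constant $c_0>0$, depending only on the model and $\gamma$, such that

$$
w_{Q_k}(t+d)\ge c_0\min\{\delta,\ w_{Q_0}(t),\ J_{\alpha_1}(t),\dots,J_{\alpha_k}(t)\}\qquad(t\ge t_0). \tag{4}
$$

Write $P=P_{\beta,i}$. If $\liminf w_P>0$, the assertion holds after decreasing $\delta$. Assume that $\liminf w_P=0$, and set

$$
\varepsilon(t)=2w_P(t+d)/c_0>0.
$$

Note that $\eta(t)\le C\varepsilon(t)$ by (2).

*Step 1: a set containing $P$ stays nearly empty.* Let $t\ge t_0$ satisfy $\varepsilon(t)\le\delta$. Let $R_t$ be the set of derivatives from which $P$ can be reached along arcs whose labels satisfy $\alpha\neq\beta$ and $J_\alpha(t)\ge\varepsilon(t)$. It contains $P$.

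Every $Q\in R_t$ has $w_Q(t)<\varepsilon(t)$, since otherwise (4) would give $w_P(t+d)\ge2w_P(t+d)$.

An arc entering $R_t$ from outside is not labelled $\beta$, because $P\in R_t$. Its label $\alpha$ must therefore satisfy $J_\alpha(t)<\varepsilon(t)$. Hence $\int_t^\infty\mathrm{in}_{R_t}\le C\varepsilon(t)$, and Lemma 1(c) gives

$$
\sup_{s\ge t}w(R_t)(s)+\int_t^\infty\mathrm{out}_{R_t}\le C\varepsilon(t). \tag{5}
$$

Since $\liminf\varepsilon=0$, it follows that $w_P\to0$. Thus $\varepsilon(t)\to0$, and (5) holds for every large $t$.

By (5), a derivative $Q$ with $\limsup w_Q>0$ lies outside $R_t$ for all large $t$. So, for all large $t$,

$$
\lim_{s\to\infty}w(R_t)(s)=0. \tag{6}
$$

*Step 2: flow through $\beta$ forces flow out of this set.* Fix such a $t$ and put $R=R_t$. We claim that

$$
u_\beta(s)\le C\,\mathrm{out}_R(s+d)+C\eta(s)\qquad(s\ge t). \tag{7}
$$

Fix $s\ge t$. Let $S$ be the set of derivatives reachable from $P$, including $P$, along arcs whose labels satisfy

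$$
J_\alpha(s)\ge\frac{w_P(s)}{2|\mathcal A|}. \tag{8}
$$

The label $\beta$ is allowed here.

Suppose first that $S\subseteq R$. Each activity contributing to $\mathrm{out}_S$ violates (8). By (6) and Lemma 1(c),

$$
w_P(s)\le w(S)(s)\le\int_s^\infty\mathrm{out}_S+C\eta(s)\le\tfrac12w_P(s)+C\eta(s).
$$

Since $u_\beta\le Cw_P$, this proves (7).

Suppose instead that $S\not\subseteq R$. Take a shortest path

$$
P=Q_0\xrightarrow{\alpha_1}Q_1\xrightarrow{\alpha_2}\cdots\xrightarrow{\alpha_k}Q_k\notin R
$$

whose labels satisfy (8). Then $k\le d$, the last arc leaves $R$, and only $\alpha_1$ can equal $\beta$.

Each of $w_P(s)$, $J_{\alpha_j}(s)$ and $\delta$ is at least $cu_\beta(s)$. For $\delta$, this follows from (5) and $\varepsilon(t)\le\delta$. Hence $u_{\alpha_1}(s)\ge cu_\beta(s)$, trivially if $\alpha_1=\beta$ and by (3) otherwise. Lemma 1(a,b) and (3) then give, successively,

$$
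u_{\alpha_j}(s+j-1)\ge cu_\beta(s)\qquad(1\le j\le k).
$$

Therefore $\mathrm{out}_R(s+d)\ge cu_{\alpha_k}(s+d)\ge cu_\beta(s)$, which proves (7).

Finally, integrate (7) over $s\ge t$ and use (5). For all large $t$ we obtain

$$
J_\beta(t+d)\le J_\beta(t)\le C\varepsilon(t)\le Cw_P(t+d).
$$

This completes the induction. ∎

**Corollary 1.** *In the setting of Lemma 2, if $J_\beta(0)<\infty$, then $u_\beta(t)=O(e^{-ct})$.*

*Proof.* We have $J_\beta(t)\to0$. Applying Lemma 2 to all participants of $\beta$ gives $-J_\beta'=u_\beta\ge cJ_\beta$ for large $t$. So $J_\beta=O(e^{-ct})$, and $u_\beta\le CJ_\beta$ by Lemma 1(a). ∎

### 3.3. Removing a bottleneck

**Lemma 3.** *An acyclic model with irreducible types has a vector $z$ with positive entries such that $F(x+\lambda z)=F(x)$ for all $x\in\mathbb R^D$ and $\lambda\in\mathbb R$.*

*Proof.* Put $z^i=a_i\pi_i$. We choose the $a_i>0$ so that, for each $\alpha$, the number $r_{\alpha,i}z_{P_{\alpha,i}}$ is the same for all $i\in I(\alpha)$. To do so, fix one $a_i$ in each tree and proceed outwards. There are no cycles, so each remaining $a_j$ is prescribed exactly once.

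Stationarity of the $\pi_i$ now gives $F(z)=0$. Adding $\lambda z$ shifts all arguments of a given minimum equally, so $f_\alpha(x+\lambda z)=f_\alpha(x)+\lambda f_\alpha(z)$. The result follows. ∎

**Lemma 4.** *In an acyclic model with irreducible types, every solution in $\Omega_M$ satisfies $x_Q(d)\ge c\min_iM_i$ for all $Q\in D$.*

*Proof.* Let $S\subsetneq D$ meet every $D_i$. We claim that some activity has all its pre local derivatives in $S$ and has an arc leaving $S$.

Suppose not, and choose $i_1$ with $D_{i_1}\not\subseteq S$. By irreducibility, some activity $\alpha_1$ has an arc from $S\cap D_{i_1}$ to $D_{i_1}\setminus S$. It must have a participant $i_2$ with $P_{\alpha_1,i_2}\notin S$. Then $D_{i_2}\not\subseteq S$, and we can repeat the construction.

We obtain an infinite walk $i_1,\alpha_1,i_2,\alpha_2,\dots$ with $P_{\alpha_j,i_j}\in S$ and $P_{\alpha_j,i_{j+1}}\notin S$. These conditions imply $i_{j+1}\ne i_j$ and $\alpha_{j+1}\ne\alpha_j$. A finite forest has no infinite walk without backtracking, so the claim holds.

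Put $\mu=\min_iM_i$. At time $0$, each type has a derivative with population at least $\mu/d$. Start with the set $S$ of these derivatives. By the claim and Lemma 1(a,b), in each unit of time we can add a derivative to $S$ while keeping a lower bound $c\mu$ on all its members. After at most $d$ steps, $S=D$. ∎

**Lemma 5.** *Let $w$ be a $\gamma$-solution of an acyclic model with irreducible types. Put*

$$
M_i=\lim_{t\to\infty}w(D_i)(t),\qquad \lambda=\min_i\frac{M_i}{z(D_i)},\qquad v=w-\lambda z.
$$

*Then $v$ is a $\gamma'$-solution, for some $\gamma'\in(0,\gamma]$ depending only on the model and $\gamma$. If $i$ attains the minimum, then $v^i=O(e^{-\gamma't})$.*

*Proof.* Lemma 3 gives $v'=F(v)+O(e^{-\gamma t})$. Let $g(t)$ be the least nonnegative number such that $v(t)+g(t)z\ge0$. The function $g$ is bounded.

Fix $t$, and let $y$ solve (1) with $y(0)=v(t)+g(t)z$. By the choice of $\lambda$, its population of type $j$ is at least $g(t)z(D_j)-O(e^{-\gamma t})$. Lemma 4 gives, with $0<c<1$,

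$$
y(d)\ge\bigl(cg(t)-O(e^{-\gamma t})\bigr)z.
$$

By Lemma 3, the function $s\mapsto v(t+s)+g(t)z$ solves the same initial value problem up to an error $O(e^{-\gamma t})$. By Gronwall's inequality, its value at $s=d$ differs from $y(d)$ by $O(e^{-\gamma t})$. Consequently

$$
g(t+d)\le(1-c)g(t)+O(e^{-\gamma t}).
$$

Iterating gives $g=O(e^{-\gamma't})$, so $v$ is a $\gamma'$-solution.

For a minimising type, the coordinates of $v^i$ are at least $-O(e^{-\gamma't})$ and their sum is $O(e^{-\gamma t})$. Each of them is therefore $O(e^{-\gamma't})$. ∎

### 3.4. Convergence theorem

**Theorem 1.** *For every acyclic model in the sense of Definitions 1 and 2, there is $a>0$ with the following property. For every $x(0)\ge0$, the solution of (1) converges to an equilibrium $x(\infty)$, and*

$$
\|x(t)-x(\infty)\|=O(e^{-at}).
$$

*The exponent $a$ is independent of the populations and the initial state. The limit and the implied constant may depend on $x(0)$.*

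*Proof.* We prove, by induction on $|\mathcal A|$, that every $\gamma$-solution converges exponentially, with an exponent depending only on the model and $\gamma$.

If there are no activities, then $w'=O(e^{-\gamma t})$ and the assertion is clear. Otherwise normalise $w$, which changes it by $O(e^{-\gamma t})$.

*Case 1: $J_\alpha(0)<\infty$ for some $\alpha$.* By Corollary 1, $u_\alpha=O(e^{-ct})$. So $w$ is a $\min\{c,\gamma\}$-solution of the acyclic model obtained by deleting $\alpha$, and the induction hypothesis applies.

*Case 2: $J_\alpha(0)=\infty$ for all $\alpha$.* We first show that every arc $P\xrightarrow{\alpha}Q$ lies on a directed cycle. Otherwise, the set $S$ of derivatives reachable from $Q$ has $\mathrm{out}_S=0$ and $\mathrm{in}_S\ge cu_\alpha$. Lemma 1(c) would then make $w(S)$ unbounded.

Each $D_i$ is thus a union of strongly connected classes with no arcs between them. Regard each class as a separate type. This does not change $F$. It splits each type vertex and distributes its edges among the pieces, so the graph remains a forest.

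A class that takes part in no activity is a single derivative with $w_Q'=O(e^{-\gamma t})$. Its coordinate converges exponentially and affects no other, so we discard it.

Apply Lemma 5 to the resulting model. A minimising type $i$ participates in some activity $\alpha$. All coordinates of $v=w-\lambda z$ are at least $-O(e^{-\gamma't})$, and $v_{P_{\alpha,i}}=O(e^{-\gamma't})$. Hence $f_\alpha(v)=O(e^{-\gamma't})$.

Thus $v$ is a $\gamma'$-solution of the model with $\alpha$ deleted. By induction, $v$ converges exponentially, and so does $w$.

Only finitely many reduced models can occur in the two cases, so the exponent can be chosen independently of $w$. This completes the induction.

A nonnegative solution of (1) is a $1$-solution, and its limit is an equilibrium by continuity of $F$. ∎

For one synchronisation the limit is explicit. The case of two types gives Theorem 8 of [3] without its population condition.

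**Corollary 2.** *Suppose that all types are irreducible and participate in $\alpha$, the only shared activity. Put*

$$
b_i=r_{\alpha,i}\,\pi_i(P_{\alpha,i}),\qquad u=\min_ib_iM_i.
$$

*The singleton chain of type $i$ with $\alpha$ deleted has a unique stationary distribution $\nu_i$. Every solution in $\Omega_M$ converges exponentially to*

$$
x^i(\infty)=\frac{u}{b_i}\,\pi_i+\Bigl(M_i-\frac{u}{b_i}\Bigr)\nu_i.
$$

*Proof.* A shortest path to $P_{\alpha,i}$ does not use $\alpha$. After deleting $\alpha$, the chain therefore has one closed class, and this class contains $P_{\alpha,i}$. So the solutions of its balance equations are the multiples of a distribution $\nu_i$ with $\nu_i(P_{\alpha,i})>0$.

Let $x\in\Omega_M$ be an equilibrium and put $\tilde u=f_\alpha(x)$. The vector $x^i-(\tilde u/b_i)\pi_i$ solves those balance equations. This gives the stated formula with $\tilde u$ in place of $u$. In particular,

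$$
r_{\alpha,i}x_{P_{\alpha,i}}=\tilde u+\Bigl(M_i-\frac{\tilde u}{b_i}\Bigr)r_{\alpha,i}\nu_i(P_{\alpha,i}).
$$

The minimum of the left side over $i$ is $\tilde u$, which forces $\tilde u=u$. Now apply Theorem 1. ∎

**Remark 1.** With two shared activities, the populations need not determine the limit. Take all rates equal to one and three types

$$
X_1\xrightarrow{\alpha}X_2\to X_1,\qquad Y_1\xrightarrow{\alpha}Y_2\xrightarrow{\beta}Y_1,\qquad Z_1\xrightarrow{\beta}Z_2\to Z_1,
$$

where unlabelled arcs are individual. Each vector $(1,1;\,1+s,3-s;\,1,1)$ with $0\le s\le2$ is an equilibrium. Proposition 2 below shows that such populations are exceptional.

## 4. Relating to the density dependent CTMCs

In the CTMC of a model, activity $\alpha$ fires at rate $f_\alpha(x)$. It adds to the state the random vector

$$
\xi_\alpha=\sum_{i\in I(\alpha)}(e_{Q_i}-e_{P_{\alpha,i}}),
$$

where the $Q_i$ are independent with laws $p_{\alpha,i}$. Thus $\mathbb E\xi_\alpha=l_\alpha$.

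We use Kurtz's theorem [4] in the following form. If $X_n$ are copies of this chain with deterministic initial states and $X_n(0)/n\to x$, then $\sup_{t\le T}\|X_n(t)/n-\Phi_t(x)\|\to0$ in probability for each $T$.

When $X_n(0)=nx_0$, write $\hat M_n(t)=\mathbb EX_n(t)/n$, and let $\hat M_n(\infty)$ be its limit in time. The "particular condition" of [3, Proposition 6] asks for constants $a,B>0$ such that

$$
\sup_n\|\hat M_n(t)-\hat M_n(\infty)\|\le Be^{-at}. \tag{9}
$$

In this section, constants may depend on the model and on $x_0$ or $M$, but not on $n$.

### 4.1. The spectral hypothesis

As in [3], suppose that the chain started at $nx_0$ is irreducible on its reachable set. Let $\pi^n_*$ be its least stationary probability. Let $\sigma_n$ be the least nonzero eigenvalue of $-(Q^n+Q^{*,n})/2$, where $Q^n$ is the generator and $Q^{*,n}$ is its adjoint with respect to the stationary law.

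Theorem 4 of [3] derives (9), and hence convergence, from the hypothesis

$$
\log(1/\pi^n_*)=O(\sqrt{\sigma_n}). \tag{10}
$$

Conjecture 1 of [3] states that (10) always holds. The following proof adapts the diameter argument of Alon and Milman [5].

**Proposition 1.** *Consider any model, and an integer state $x_0\ge0$ in which some activity is enabled. If the chains started at $nx_0$ are irreducible, then*

$$
\log(1/\pi^n_*)\ge c\sqrt{n\sigma_n}.
$$

*In particular, (10) fails.*

*Proof.* Let $\pi$ be the stationary law, and let $q\le Cn$ be the largest total jump rate. Then $\sigma_n\le2q$, and for every function $\varphi$,

$$
\sigma_n\operatorname{Var}_\pi\varphi\le\tfrac12\sum_{x\ne y}\pi(x)Q^n(x,y)\bigl(\varphi(x)-\varphi(y)\bigr)^2. \tag{11}
$$

Let $P$ be a pre local derivative of an activity enabled at $x_0$, and put $g(x)=x_P$. This activity can fire $n$ times in succession from $nx_0$, so $\max g-\min g\ge n$. Each jump changes $g$ by at most one.

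Put $h=\lceil2\sqrt{q/\sigma_n}\rceil\le4\sqrt{q/\sigma_n}$, and let $m$ be a median of $g$. For $b\ge m$, take $\varphi=\min\{1,(g-b)_+/h\}$. Since $\varphi$ vanishes with probability at least $1/2$, the Cauchy–Schwarz inequality gives

$$
\operatorname{Var}_\pi\varphi\ge\tfrac12\mathbb E_\pi\varphi^2\ge\tfrac12\pi(g>b+h).
$$

A jump that changes $\varphi$ starts or ends in $\{g>b\}$. By stationarity, the right side of (11) is therefore at most $qh^{-2}\pi(g>b)$. Hence

$$
\pi(g>b+h)\le\tfrac12\pi(g>b).
$$

It follows that $\pi(g>m+jh)\le2^{-j-1}$ for all integers $j\ge0$, so $\max g\le m+h\log_2(1/\pi_*^n)$. The same argument applies to $-g$. Thus $n\le2h\log_2(1/\pi^n_*)$, which proves the result. ∎

### 4.2. Uniqueness of the equilibrium

**Proposition 2.** *For an acyclic model with irreducible types, there is a finite union $\mathcal E$ of proper linear subspaces of $\mathbb R^I$ with the following property. If $M\notin\mathcal E$ has positive entries, then $\Omega_M$ contains exactly one equilibrium $x^*$, and $\Phi_t\to x^*$ uniformly on $\Omega_M$. Moreover:*

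*(a) At $x^*$, each activity $\alpha$ has exactly one participant $\tau(\alpha)$ attaining the minimum in (1).*

*(b) The types can be ordered so that $\tau(\alpha)$ precedes the other participants of $\alpha$, for every $\alpha$.*

*(c) The chain $G_i$ on $D_i$ formed by the activities with $\tau(\alpha)=i$ has one closed class.*

*(d) Near $x^*$ we have $F(x)=Ax$, where all eigenvalues of $A|_H$ have negative real parts.*

*Proof.* By Lemma 4, an equilibrium $x$ with positive populations has positive entries. Put

$$
\theta_{\alpha,i}=\frac{f_\alpha(x)}{r_{\alpha,i}x_{P_{\alpha,i}}}\in(0,1].
$$

Then $x^i$ is stationary for the irreducible chain with rates $\theta_{\alpha,i}r_{\alpha,i}p_{\alpha,i}(Q)$. So $\theta$ determines each $x^i$ up to a factor. For each $\alpha$, the numbers $\theta_{\alpha,i}r_{\alpha,i}x_{P_{\alpha,i}}$ are equal, and this determines the ratios of the factors within a tree. Hence $x$ is determined by $\theta$ and one population in each tree.

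The *pattern* $T$ of $x$ is the family of sets $T(\alpha)=\{i:\theta_{\alpha,i}=1\}$. Let $L_T$ be the linear space of vectors $y$ such that

- for each $\alpha$, the numbers $r_{\alpha,i}y_{P_{\alpha,i}}$ with $i\in T(\alpha)$ have a common value $g_\alpha(y)$;
- $\sum_\alpha g_\alpha(y)l_\alpha=0$.

The positive equilibria with pattern $T$ form an open subset of $L_T$. By the previous paragraph, this subset maps continuously and injectively into a Euclidean space of dimension

$$
\#\{\text{trees}\}+\sum_\alpha\bigl(|I(\alpha)|-|T(\alpha)|\bigr)=|I|-\sum_\alpha\bigl(|T(\alpha)|-1\bigr). \tag{12}
$$

The equality is the edge count for a forest. By invariance of domain, (12) bounds $\dim L_T$ for every pattern that occurs.

Consider the images of the spaces $L_T$ under the population map $y\mapsto(y(D_i))_i$. Let $\mathcal E$ be the union of those images that are proper subspaces.

Let $M\notin\mathcal E$ be positive, and let $x^*\in\Omega_M$ be any equilibrium, with pattern $T$. The population map sends $L_T$ onto $\mathbb R^I$. By (12), all $T(\alpha)$ are singletons and the map is bijective. This proves (a). It also shows that $F(x)=Ax$ near $x^*$, with $\ker A=L_T$, and that $A|_H$ is invertible.

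Draw an arrow from $\tau(\alpha)$ to each other participant of $\alpha$. Consecutive arrows come from different activities, so a directed cycle would give a closed walk without backtracking in the forest. Hence there is no directed cycle, which proves (b).

In this order, $A|_H$ is block triangular. Its diagonal blocks are the transposed generators of the $G_i$, restricted to vectors of sum zero. These blocks are invertible, so no $G_i$ has two stationary distributions. This proves (c). By Gershgorin's theorem, every nonzero eigenvalue of a generator has negative real part, which proves (d).

Every equilibrium in $\Omega_M$ is therefore asymptotically stable within $\Omega_M$. The basins are disjoint and relatively open, and they cover $\Omega_M$ by Theorem 1. Since $\Omega_M$ is connected, there is exactly one equilibrium. Stability and compactness make the convergence uniform. ∎

### 4.3. The particular condition

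In the setting of Proposition 2, write $P_\alpha=P_{\alpha,\tau(\alpha)}$ and $r_\alpha=r_{\alpha,\tau(\alpha)}$. Let $W$ be the Markov chain on $H\cap\mathbb Z^D$ which, for each $\alpha$, jumps from $v$ to $v+\operatorname{sgn}(v_{P_\alpha})\xi_\alpha$ at rate $r_\alpha|v_{P_\alpha}|$. It will describe the difference between two nearby copies of the CTMC.

The state $0$ is absorbing. The jumps are bounded and the rates grow at most linearly, so $W$ does not explode and has finite moments.

**Lemma 6.** *For all $v$ and $t>0$, we have $\mathbb E_v\|W(t)\|^2\le C\|v\|^2/t$.*

*Proof.* We first show that $0$ is reachable from every state. Treat the types in the order of Proposition 2(b). Choose $o_i\in D_i$ reachable from every state of $G_i$.

If $v_P\ne0$ for some $P\in D_i\setminus\{o_i\}$, use an activity of $G_i$ to move one signed unit from $P$ along a shortest path towards $o_i$. This decreases $\sum_{Q\in D_i}|v_Q|\operatorname{dist}(Q,o_i)$ and does not affect earlier types. Eventually $v^i$ is supported on $o_i$. Its sum is zero, so $v^i=0$.

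By Proposition 2(d), there is a positive definite quadratic form $\Psi$ on $H$ with $\nabla\Psi(v)\cdot Av=-\|v\|^2$. The drift of $W$ is $Av$, so its generator satisfies

$$
\mathcal L\Psi(v)\le-\|v\|^2+C\|v\|\le-c\Psi(v)+C\mathbf 1_S(v)
$$

for a finite set $S$ of nonzero states.

From each state of $S$, absorption occurs within one time unit with probability at least some $\rho>0$. Hence

$$
\rho\int_0^\infty\mathbb P_v(W(t)\in S)\,dt\le\int_0^\infty\mathbb P_v\bigl(W(t)\ne0,\ W(t+1)=0\bigr)\,dt\le1.
$$

Put $h(t)=\mathbb E_v\Psi(W(t))$. For $v\ne0$, Dynkin's formula gives

$$
h(t)+c\int_0^th(s)\,ds\le\Psi(v)+C\le C\Psi(v).
$$

For $v=0$ we have $h=0$. By the Markov property, it follows that $h(t)\le Ch(s)$ for $s\le t$. Thus $th(t)\le C\int_0^th\le C\Psi(v)$. ∎

**Theorem 2.** *Consider an acyclic model with irreducible types, and a positive integer vector $M\notin\mathcal E$. There are $a,B>0$ and $n_0$ such that, for $n\ge n_0$, chains started at any two integer states $x,y\in\Omega_{nM}$ can be coupled with*

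$$
\mathbb E\|X(t)-Y(t)\|^2\le Be^{-2at}\|x-y\|^2. \tag{13}
$$

*For these $n$, the chain has a unique stationary law, and its total variation mixing time is $O(\log n)$. For every integer $x_0\in\Omega_M$, condition (9) holds with suitable constants, and*

$$
\lim_{n\to\infty}\lim_{t\to\infty}\hat M_n(t)=\lim_{t\to\infty}\lim_{n\to\infty}\hat M_n(t)=x^*.
$$

*Proof.* Let both chains fire $\alpha$, with the same outcome, at rate $\min\{f_\alpha(X),f_\alpha(Y)\}$. Let the chain with the larger rate also fire $\alpha$ alone at rate $|f_\alpha(X)-f_\alpha(Y)|$.

The difference $\Delta=X-Y$ is an integer vector with bounded jumps and total jump rate at most $C\|\Delta\|$. For $p=2,4$, the generator applied to $\|\Delta\|^p$ is therefore at most $C\|\Delta\|^p$. Hence

$$
\mathbb E\|\Delta(t)\|^p\le e^{Ct}\|\Delta(0)\|^p\qquad(p=2,4). \tag{14}
$$

Choose a ball $\mathcal N$ about $x^*$ on which the minimising participants are the $\tau(\alpha)$. Choose $T_0$ such that $\Phi_t(\Omega_M)$ lies in the concentric ball of half the radius for all $t\ge T_0$.

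For $T=T_0+T_1$, let $G$ be the event that $X/n$ and $Y/n$ stay in $\mathcal N$ during $[T_0,T]$. By Kurtz's theorem and compactness of $\Omega_M$, we have $\mathbb P(G^c)\to0$ as $n\to\infty$, uniformly in the initial states.

While both scaled chains are in $\mathcal N$, we have $f_\alpha(X)-f_\alpha(Y)=r_\alpha\Delta_{P_\alpha}$. So $\Delta$ has exactly the transition rates of $W$ until one of them leaves $\mathcal N$. Lemma 6, (14) and the Cauchy–Schwarz inequality give

$$
\mathbb E\|\Delta(T)\|^2\le\Bigl(\frac{Ce^{CT_0}}{T_1}+e^{CT}\,\mathbb P(G^c)^{1/2}\Bigr)\|\Delta(0)\|^2.
$$

Choose $T_1$, and then $n_0$, so that the bracket is at most $1/2$. Iterating, and using (14) between multiples of $T$, proves (13).

Now start $Y$ from a stationary law. Since $\|\Delta(0)\|\le Cn$,

$$
\mathbb P(X(t)\ne Y(t))\le Cn^2e^{-2at},\qquad \frac1n\|\mathbb EX(t)-\mathbb EY(t)\|\le Ce^{-at}.
$$

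These bounds give uniqueness, the mixing time, and (9) for $n\ge n_0$. The law of each of the finitely many remaining chains converges exponentially, as it does for any finite CTMC. So (9) holds for all $n$ after changing the constants.

Kurtz's theorem and boundedness give $\hat M_n(t)\to\Phi_t(x_0)$. By (9),

$$
\limsup_n\|\hat M_n(\infty)-\Phi_t(x_0)\|\le Be^{-at}.
$$

Letting $t\to\infty$ proves the last assertion. ∎

## 5. A case study on cyclic synchronisation

### 5.1. A ring of component types

For $k\ge2$ and $\kappa>0$, consider the following $k$ types, where $2\le j\le k$:

$$
\begin{aligned}
U_1&\stackrel{\rm def}{=}(\mathit{go},2\kappa).U_2+(\alpha_k,2\kappa).U_3, & V_{j,1}&\stackrel{\rm def}{=}(\alpha_{j-1},1).V_{j,2},\\
U_2&\stackrel{\rm def}{=}(\mathit{back},\kappa).U_1+(\alpha_1,\kappa).U_1, & V_{j,2}&\stackrel{\rm def}{=}(\mathit{work}_j,1).V_{j,3},\\
U_3&\stackrel{\rm def}{=}(\mathit{reset},1).U_1, & V_{j,3}&\stackrel{\rm def}{=}(\alpha_j,1).V_{j,1}.
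\end{aligned}
$$

The activities $\alpha_1,\dots,\alpha_k$ are shared, so the synchronisation graph is a cycle. All types are irreducible. Give type $U$ population $1$ and each type $V_j$ population $4$.

**Lemma 7.** *For all sufficiently large $\kappa$, the solution of this model fails to converge for Lebesgue almost every initial state in $\Omega_M$. There is also a value of $\kappa$ for which it fails to converge on a nonempty relatively open subset of $\Omega_M$.*

*Proof.* We use the name of a derivative for its population. The shared rates are

$$
f_1=\min\{\kappa U_2,V_{2,1}\},\qquad f_j=\min\{V_{j,3},V_{j+1,1}\}\ \ (1<j<k),\qquad f_k=\min\{V_{k,3},2\kappa U_1\}.
$$

By conservation, the ODEs are determined by

$$
U_2'=2\kappa U_1-\kappa U_2-f_1,\qquad U_3'=f_k-U_3,\qquad V_{j,2}'=f_{j-1}-V_{j,2},\qquad V_{j,3}'=V_{j,2}-f_j.
$$

At an equilibrium, all the $f_j$ have the same value $u=U_3=V_{j,2}\le1$. We have $U_2>0$, since otherwise $u=U_3=U_1=0$. Therefore $2\kappa U_1=\kappa U_2+u>u$, and so $V_{k,3}=u$.

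Whenever $V_{j,3}=u$, we have $V_{j,1}=4-2u>u$. Working backwards around the ring gives $V_{j,3}=u$ for all $j$, and then $\kappa U_2=u$. Thus there is exactly one equilibrium $x^*$, with

$$
u=\frac{\kappa}{\kappa+2},\qquad U_1=U_2=\frac u\kappa.
$$

It is positive, and each minimum is attained by only one argument.

Near $x^*$, the ODEs are therefore linear. After eliminating $U_1$ and the $V_{j,1}$, they form a single negative feedback loop. The characteristic polynomial of their matrix $A$ on $H$ is

$$
\chi(s)=(s+4\kappa)(s+1)^m+2\kappa^2,\qquad m=2k-1\ge3.
$$

As $\kappa\to\infty$, the polynomial $\kappa^{-2}\chi(\kappa^{1/m}\zeta)$ tends locally uniformly to $4\zeta^m+2$. The latter has a root of argument $\pi/m<\pi/2$. By Rouché's theorem, $\chi$ has a root $s_+$ with positive real part for all large $\kappa$.

Choose a nonzero complex linear functional $\varphi$ on $H$ with $\varphi A=s_+\varphi$. A convergent solution eventually stays in the linear region. There $\varphi(x(t)-x^*)$ is a multiple of $e^{s_+t}$, so it must vanish. The initial states of convergent solutions therefore lie in

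$$
\bigcup_{j\in\mathbb N}\Phi_{-j}\bigl(\{x\in x^*+H:\varphi(x-x^*)=0\}\bigr).
$$

Each $\Phi_{-j}$ is Lipschitz on $x^*+H$, so this set is null.

For the second assertion, note that $|(s+4\kappa)(s+1)^m|\ge4\kappa$ when $\operatorname{Re}s\ge0$. So all roots of $\chi$ have negative real parts when $\kappa<2$. By continuity, for some $\kappa$ all roots have nonpositive real parts and one root $s_0$ is on the imaginary axis.

Roots on that axis are nonzero because $\chi(0)>0$. They are simple because $\chi'$ has only real roots. The linear flow on $H$ is therefore bounded, and solutions starting close enough to $x^*$ stay in the linear region.

Choose $\varphi\neq0$ with $\varphi A=s_0\varphi$. For these solutions $|\varphi(x(t)-x^*)|$ is constant. Those for which it is nonzero do not converge. ∎

**Remark 2.** For $k=2$, the first assertion holds at $\kappa=20$. In this case $\chi(s)=s^4+83s^3+243s^2+241s+880$, whose third Hurwitz determinant is negative:

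$$
83\cdot243\cdot241-241^2-83^2\cdot880<0.
$$

The examples with $k=2$ also meet the irreducibility assumption on the CTMCs in [3]. From any integer state with positive populations, all components can be returned to $U_1$ and $V_{2,1}$. From there, any state with a $U$-component outside $U_3$ is reachable. First fill $U_3$ by cycling a $V_2$-component, then position the $V_2$-components, and finally position the remaining $U$-components. The chain started from such a state is therefore irreducible.

### 5.2. General graphs with a cycle

**Theorem 3.** *Let $\Gamma$ be a synchronisation graph that contains a cycle. Among the models with graph $\Gamma$ and irreducible types, there are:*

*(a) a model and positive populations $M$ such that the solution fails to converge for almost every initial state in $\Omega_M$;*

*(b) a model with a non-convergent solution starting from a nonnegative integer vector.*

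*Consequently, all nonnegative solutions of all models with a given synchronisation graph converge if and only if that graph is a forest.*

*Proof.* Place the ring of Section 5.1 on a shortest cycle of $\Gamma$. This cycle has no chord, so each ring type participates in exactly two ring activities. We realise the remaining edges as follows.

Suppose a ring type participates in further shared activities. Let $R$ be its derivative $U_3$ or $V_{j,2}$, as appropriate. Add a derivative $\tilde R$ with the same individual exit as $R$. Let each further activity move $R$ to $\tilde R$, with local rate one. The type remains irreducible, and the added terms cancel in the equation for $x_R+x_{\tilde R}$.

Give each type outside the ring two derivatives $R,\tilde R$, joined in both directions by individual activities of rate one. Let each of its shared activities move $R$ to $\tilde R$, with local rate one. Give it population $8(\ell+2)$, where $\ell$ is the number of shared activities in $\Gamma$. Then

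$$
x_R'\ge8(\ell+2)-(\ell+2)x_R.
$$

Hence $x_R(t)\ge4$ for $t\ge1$. If the type starts entirely in $R$, this holds for all $t\ge0$.

Every ring activity already has rate at most $4$. So, from time $1$ onwards, the outside participants do not change its rate. After merging each pair $R,\tilde R$ within the ring types, the ring coordinates satisfy the ODEs of Section 5.1.

The map $\Phi_1$ is bi-Lipschitz. The map to the merged ring coordinates is an affine surjection between the affine hulls of the two state spaces. Preimages of null sets under their composition are therefore null, and (a) follows from Lemma 7.

For (b), choose a rational point in the open set given by Lemma 7. Start the added ring derivatives empty, and start each outside type entirely in $R$. The resulting solution does not converge. By homogeneity, we may clear denominators.

The final assertion follows from (a) and Theorem 1. ∎

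## 6. Related work

The fluid approximation of PEPA is due to Hillston [2]. Hayden and Bradley [6] and Tribastone, Gilmore and Hillston [7] developed more general fluid semantics. Stefanek, Hayden and Bradley [8] studied the accuracy of the approximation on bounded time intervals, particularly near points where a minimum switches.

The closest earlier work is that of Ding and Hillston [3], based on Ding's thesis [9]. The problem, the singleton chains and condition (9) come from there. So does the block triangular eigenvalue argument, which Proposition 2 extends from two types to forests. Their analytic method shows that a large population imbalance eventually makes the ODEs linear. The proof of Theorem 1 does not require switching to stop. We know of no earlier convergence theorem that covers all populations for arbitrary pairs of types with one synchronisation.

Equation (1) can also be read as a timed continuous Petri net with infinite server semantics. Recalde, Haddad and Silva [10] showed that general nets of this kind can simulate Turing machines, so complicated behaviour in unrestricted nets is known. Theorem 3 locates the failure of convergence in terms of the synchronisation graph. Equilibria at which the arguments of every minimum coincide, as in Lemma 3, appear in the study of liveness by Vázquez and Silva [11]. Lemma 4 is a quantitative form of the siphon argument for persistence; see Angeli, De Leenheer and Sontag [12].

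For reaction networks, Al-Radhawi and Angeli [13] constructed Lyapunov functions that are piecewise linear in the rates. Their basic max–min construction requires each species to have a single output reaction, and they also treat certain reversible extensions. Theorem 1 allows arbitrary choice within a type, but it uses the particular form of the minimum rates.

Benaïm and Le Boudec [14] discuss the general principle that stationary laws concentrate at a globally attracting equilibrium of the mean field ODE. Proposition 2 establishes such attraction in our setting. Theorem 2 adds a relaxation rate that is uniform in the population scale, using standard coupling and Foster–Lyapunov techniques.

## 7. Conclusions

We have considered models with finite rates in which each shared activity has one pre local derivative per participating type. For these models, forests are exactly the synchronisation graphs that guarantee convergence of the fluid approximation. The convergence is exponential and requires no condition on the populations. If the types are also irreducible and the populations are positive and generic, the equilibrium is unique and the particular condition of [3] holds, although the spectral hypothesis proposed for it fails.

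Passive rates, and shared activities enabled in several derivatives of one type, lead to different rate functions and are not covered. We have also not decided whether (9) holds for the exceptional populations in $\mathcal E$.
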